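\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cited}{Theorem}
\renewcommand{\thecited}{\Alph{cited}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\rest}{\mathrm{rest}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Spectral Fluctuations of the $k$--Body Embedded Gaussian Ensembles
for Bosons in the Dense Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the level statistics of $m\to\infty$ Bosons in a fixed number
$l\ge2$ of single--particle states, with a Gaussian random $k$--body
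interaction of orthogonal or unitary symmetry. For $k\to\infty$ with
$k\le m^{1-\varepsilon}$ we prove that a typical individual spectrum contains
a Poisson sequence which is asymptotically independent of all other levels. In
the orthogonal case the members of the sequence are doublets. Its density is
the volume density of KAM tori of the Bargmann--Fock field and is positive at
almost every energy. Its eigenvectors are localized in Fock space. For $l=2$
the sequence comprises all but a vanishing fraction of the levels. The spacing
distribution is then $e^{-s}$ in the unitary case and
$\frac12\delta(s)+\frac14e^{-s/2}$ in the orthogonal case. For fixed $k$ we
obtain two results on the ensemble average. If $l=2$, the local spectrum
converges to a superposition of picket fences whose shifts are independent,
apart from time reversal. If $k\ge2$, level repulsion is absent for every
$l\ge2$. For $l\ge3$ we do not determine the statistics of the levels that are
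not attached to KAM tori.
\end{abstract}

\section{Introduction}
\label{int}

The canonical ensembles of random--matrix theory couple every many--body state
to every other one, whereas physical forces involve few particles at a time.
The embedded ensembles of Mon and French~\cite{MF} take this into account. A
$k$--body interaction is drawn from a Gaussian ensemble and acts on $m\ge k$
particles in $l$ single--particle states. The basic question is whether the
fluctuations on the scale of the level spacing remain of Wigner--Dyson type
for $k<m$. Much is known about the average level density (see
Ref.~\cite{TT}), and a mesoscopic local law has been proved for the related
Sachdev--Ye--Kitaev model~\cite{BC}. The fluctuations have been far harder to
reach~\cite{BRW,UR}.

Bosons admit the dense limit, $m\to\infty$ at fixed $l$. Asaga, Benet, Rupp
and Weidenm\"uller~\cite{ABRW} showed that in this limit, at fixed $k$, the
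center and the width of the spectrum keep fluctuating. They argued from a loop
expansion that Wigner--Dyson statistics must fail, although simulations with
$l=4,5$ and $m\approx10$ had suggested otherwise~\cite{Man,Pat}. For $l=k=2$
they observed overlapping picket fences and eigenvectors localized in Fock
space. They left open both the explanation of these observations and their
dependence on $l$. Benet, Jung and Leyvraz~\cite{BJL} traced the picket fences
to the integrability of the classical limit for $l=2$. Hern\'andez-Quiroz and
Benet~\cite{HB} followed the case $l=2$ numerically through all values of $k$.
They identified Shnirelman doublets in the orthogonal case, and at
intermediate $k$ they found an exponential tail of the spacing distribution
which they could not account for. For $l\ge3$ integrability is no longer
available.

In this paper we address these questions rigorously, for both symmetry
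classes and fixed $l$. Our results are the following. (i)~If $k\to\infty$ and
$k\le m^{1-\varepsilon}$, a typical spectrum is the independent superposition
of a Poisson sequence of positive density and a remainder. The sequence
consists of doublets in the orthogonal case, and its eigenvectors are
localized in Fock space. (ii)~If in addition $l=2$, the remainder is
negligible. (iii)~If $k$ is fixed and $l=2$, the ensemble converges locally to
an explicit superposition of picket fences. (iv)~If $k\ge2$ is fixed, the
ensemble--averaged spacing distribution shows no level repulsion, whatever the
value of $l\ge2$.

Result~(i) is an instance of the picture proposed by Percival~\cite{Per} and
by Berry and Robnik~\cite{BR} for systems with mixed phase space: the levels
that belong to invariant tori are Poissonian and independent of the others.
Related rigorous work includes the Poisson limit theorems of Sinai~\cite{Sin}
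and Major~\cite{Maj} for random integrable models, and the construction of
quasimodes on Kolmogorov--Arnold--Moser (KAM) tori by Colin de
Verdi\`ere~\cite{CdV}, Lazutkin~\cite{Laz} and Popov~\cite{Pop1}.
Gomes~\cite{Gom} and Gomes and Hassell~\cite{GH} deduced properties of true
eigenfunctions from the fact that different quasi--eigenvalues move with
different speeds under a perturbation. We use that idea as well.

The main difficulty in~(i) is that nothing is known about the remaining
levels, which live in a region interlaced with the tori. We show that the
interaction can be changed in such a way that each small family of tori has
its levels displaced by a prescribed number of level spacings, while most of
the remaining levels hardly move. The change is too small to affect the
Gaussian distribution. Independent displacements produce a Poisson process, as
in Doob's theorem~\cite{Doob}, and they also erase all correlations with the
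remaining levels.

Section~\ref{def} defines the ensembles and states the theorems. The classical
limit is described in Section~\ref{cla} and quantized in Section~\ref{qua}.
Section~\ref{two} treats the two--point function of the resulting levels. The
theorems are proved in Section~\ref{gro} for growing rank and in
Section~\ref{fix} for fixed rank. We conclude in Section~\ref{con}. An
operator calculation is deferred to the Appendix.

\section{Definitions and Results}
\label{def}

\subsection{The Ensembles}

Throughout, $l\ge2$ is fixed and $d=l-1$. The Hilbert space of $m$ Bosons is
the $m$th symmetric power of $\C^l$, of dimension $N=\binom{m+d}{d}$. Let
${\cal B}_\alpha^\dagger$ create the normalized $k$--Boson occupation state
$\alpha$. For a Hermitian matrix $u$ on the $k$--Boson space we put
\begin{equation}
H(u)=\binom mk^{-1}\sum_{\alpha,\alpha'}u_{\alpha\alpha'}
{\cal B}_\alpha^\dagger{\cal B}_{\alpha'} .
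\end{equation}
This is the compression of $u\otimes1$ to the symmetric subspace, so that
$\|H(u)\|_\op\le\|u\|_\op$. Let $\cal V$ be the space of real symmetric
($\beta=1$) or Hermitian ($\beta=2$) matrices $u$, with
$\|u\|^2=\frac\beta2\operatorname{tr}u^2$. If $v$ is a standard Gaussian
vector in $\cal V$, then $H=H(v)$ is the ensemble BEGOE($k$) or BEGUE($k$) of
Ref.~\cite{ABRW}, divided by $\binom mk$. We write $\kappa=2/\beta$.

The eigenvalues of $H$ are $E_1\le\dots\le E_N$. The local spectrum at energy
$E$ is
\[
\xi_E=\sum_i\delta_{N(E_i-E)},\qquad
\xi_E(\varphi)=\sum_i\varphi\bigl(N(E_i-E)\bigr).
\]
An integral over $E$ is a spectral average over a single member of the
ensemble. The ensemble average is denoted by $\E$.

Phase space is $M=\C P^d$, with the invariant probability measure $\mu$. We
represent its points by unit vectors $z\in\C^l$. The classical Hamiltonian is
\[
f_u(z)=\langle z^{\otimes k}|u|z^{\otimes k}\rangle
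=\langle z^{\otimes m}|H(u)|z^{\otimes m}\rangle .
\]
For $\beta=1$ it takes the same value at $z$ and at the mirror image $\bar z$.
The Husimi measure of a unit vector $\psi$ is the probability measure
$N|\langle z^{\otimes m}|\psi\rangle|^2d\mu(z)$.

A function is \emph{flat} on a set if it vanishes there with all derivatives.
A \emph{KAM torus} of a smooth Hamiltonian $F$ is a set
$\Phi(\T^d\times\{I_0\})$, where $\Phi(\theta,I)$ is a symplectic embedding of
a neighborhood of $\T^d\times\{I_0\}$, and $F\circ\Phi-K(I)$ is flat on
$\T^d\times\{I_0\}$ for some smooth $K$. We require that $\nabla K(I_0)$ be
Diophantine and, if $d\ge2$, that $\det\nabla^2K(I_0)\ne0$. By the Birkhoff
normal form, these are the usual non--degenerate Diophantine Lagrangian tori.
For $d=1$ they are the closed regular level curves.

The Bargmann--Fock field is the centered Gaussian field $F$ on $\R^{2d}$ with
covariance $e^{-|x-y|^2}$. We define $\nu_\reg$ by
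\begin{equation}
\label{nureg}
\nu_\reg(E)\,dE=\mathbb P\bigl(0\hbox{ lies on a KAM torus of }F,\
F(0)\in dE\bigr).
\end{equation}
Thus $\nu_\reg\le\gamma$, where $\gamma$ is the standard Gaussian density.
Lemma~\ref{pos} below shows that $\nu_\reg>0$ almost everywhere, and that
$\nu_\reg=\gamma$ for $l=2$.

\subsection{Results for Growing Rank}

\begin{theorem}
\label{main}
Fix $l\ge2$, $\beta\in\{1,2\}$ and $\varepsilon_0>0$. Let $m\to\infty$ and
$k\to\infty$ with $k\le m^{1-\varepsilon_0}$, and let $L_m\to\infty$ be any
sequence. Using an auxiliary random variable, the levels of $H$ can be divided
into regular levels and a rest, $\xi_E=\xi_E^\reg+\xi_E^\rest$, with the
following properties.

\textup{(i)} For every interval $J$, the number of regular levels in $J$,
divided by $N$, tends in probability to $\int_J\nu_\reg$.

\textup{(ii)} For every bounded interval $J$ and all continuous
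$\varphi,\tilde\varphi\ge0$ of compact support,
\begin{equation}
\label{BRlaw}
\int_Je^{-\xi_E^\rest(\tilde\varphi)}\Bigl[e^{-\xi_E^\reg(\varphi)}
-\exp\Bigl(-\frac{\nu_\reg(E)}{\kappa}\int(1-e^{-\kappa\varphi})\Bigr)
\Bigr]dE\longrightarrow0
\end{equation}
in probability.

\textup{(iii)} Every normalized eigenvector of a regular level has Husimi mass
$1-o(1)$ within distance $o(k^{-1/2})$ of a single KAM torus of $f_v$ (for
$\beta=1$, of a torus and its mirror image). Up to an error of norm $o(1)$, it
is a sum of $\kappa$ vectors, each of which has at most $L_m\,m/k$ Bosons
outside one suitably chosen single--particle state.
\end{theorem}

Eq.~(\ref{BRlaw}) is a statement about Laplace functionals. It says that in
the spectral average the regular levels form a Poisson process of intensity
$\nu_\reg/\kappa$, with each point repeated $\kappa$ times, and that this
process is independent of the rest. The subspaces in~(iii) have dimension
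$O(L_m^dN/k^d)$, which is Fock--space localization. The rank may grow
arbitrarily slowly. The theorem therefore covers the dense limit of
Ref.~\cite{ABRW} followed by $k\to\infty$.

\begin{corollary}
\label{spac}
Under the assumptions of Theorem~\ref{main}, for every bounded interval $J$
and every $s>0$,
\[
\frac1N\#\{i:E_i\in J,\ N(E_{i+1}-E_i)\le s\}\ge
\int_J\nu_\reg\Bigl(1-\frac1\kappa e^{-s\nu_\reg/\kappa}\Bigr)dE-o(1)
\]
in probability. If $l=2$, the empirical distribution of the unfolded spacings
$N\gamma(E_i)(E_{i+1}-E_i)$ converges weakly, in probability, to
\[
P(s)=e^{-s}\quad(\beta=2),\qquad
P(s)=\tfrac12\delta(s)+\tfrac14e^{-s/2}\quad(\beta=1).
\]
\end{corollary}

\subsection{Results for Fixed Rank}

For $l=2$ phase space is a sphere. If $E$ is a regular value of $f_v$, the set
$f_v=E$ consists of closed curves $\Lambda_1,\dots,\Lambda_p$. Let
$\nu_j(E)\,dE$ be the $\mu$--area swept out by $\Lambda_j$ when $E$ increases
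by $dE$. It is proportional to the period of the orbit $\Lambda_j$.

\begin{theorem}
\label{fence}
Let $l=2$, and fix $k\ge1$ and $\beta$. Let $E$ be a random energy,
independent of $v$, whose distribution has a density. As $m\to\infty$, the
triple $(v,E,\xi_E)$ converges in distribution to
\[
\Bigl(v,\ E,\ \sum_{j=1}^p\sum_{n\in\Z}\delta_{(n+\zeta_j)/\nu_j(E)}\Bigr).
\]
Given $(v,E)$, the shifts $\zeta_j$ are uniform on $[0,1]$ and independent,
except that for $\beta=1$ two curves which are mirror images have the same
shift. For $k=2$ we have almost surely $p\le2$, and $\nu_1=\nu_2$ if $p=2$.
\end{theorem}

The last statement accounts for the interlacing of two fences of equal spacing
seen in Fig.~5 of Ref.~\cite{ABRW}.

\begin{theorem}
\label{norep}
Fix $l\ge2$, $k\ge2$, $\beta$, and $0\le q_1<q_2\le1$. There is $c_0>0$ such
that for all $0<s\le1$
\[
\liminf_{m\to\infty}\frac1N\,\E\,\#\{i:q_1N\le i\le q_2N,\
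N(E_{i+1}-E_i)\le s\}\ge c_0s .
\]
\end{theorem}

Wigner--Dyson statistics would give a quantity of order $s^{\beta+1}$.

\section{The Classical Limit}
\label{cla}

The effective Planck constant is $\hbar=k/m$, and the classical Hamiltonian
varies on the length scale $k^{-1/2}$. In this Section we cover most of its
regular region by cells of that size. From now on $k$ is either fixed or as in
Theorem~\ref{main}. In both cases $\hbar$ lies between two negative powers of
$m$. Hence $O(\hbar^\infty)=O(N^{-\infty})$, and powers of $\log m$ are small
compared with negative powers of $\hbar$. Constants $C$ do not depend on $m$.

\subsection{Charts}

A \emph{chart} is a map $x\mapsto Rz(x)$ with $R\in{\rm U}(l)$ and
\[
z(x)=\bigl(\sqrt{1-|x|^2/k},\ x/\sqrt k\bigr),\qquad x\in\C^d,\quad|x|^2<k .
\]
With $x=(q+ip)/\sqrt2$, these are Darboux coordinates for a multiple of the
Fubini--Study form, and $d\mu=d!\,(\pi k)^{-d}dx$. We rotate the
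single--particle basis by $R$ and label occupation states by the numbers
$\alpha\in\mathbb N^d$ of Bosons outside the zeroth state. With
$(k)_j=k!/(k-j)!$ we then have
\begin{gather}
\label{fser}
f_u=\sum_{\alpha,\alpha'}u_{\alpha\alpha'}
\frac{\bar x^\alpha x^{\alpha'}}{\sqrt{\alpha!\,\alpha'!}}\,
(G^0_{|\alpha|}G^0_{|\alpha'|})(|x|^2),\\
G_j^0(y)^2=\frac{(k)_j}{k^j}\Bigl(1-\frac yk\Bigr)^{k-j}.\nonumber
\end{gather}
The \emph{local norm} of $u$ in the chart is
\[
|u|=\max_{\alpha,\alpha'}\frac{|u_{\alpha\alpha'}|}{1+|\alpha|+|\alpha'|}
\le\|u\|_\op\le2\|u\| .
\]
By Eq.~(\ref{fser}), each $C^n$ norm of $f_u$ on a fixed compact set is at
most $C|u|$. A union bound gives
\begin{equation}
\label{tail}
\mathbb P(|v|>t)\le Ce^{-t^2/C}.
\end{equation}
The covariance of the classical Hamiltonian is
\begin{equation}
\label{cov}
\E f_v(z)f_v(z')=|\langle z|z'\rangle|^{2k}
+\delta_{\beta1}|\langle\bar z|z'\rangle|^{2k}.
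\end{equation}
For $k\to\infty$ the first term tends to $e^{-|x-x'|^2}$ in every chart.

\subsection{Cells}

A \emph{cell} $c$ for a Hamiltonian $F$ consists of a closed cube
$Q\subset\R^d$ inside an open cube $Q^+$, a symplectic embedding $\Phi$ of
$\T^d\times Q^+$, a smooth function $K$ on $Q^+$, and a compact set
${\cal C}\subset Q$. We require that $F\circ\Phi-K$ be flat on
$\T^d\times\cal C$ and that, for some $\gamma_0>0$,
\begin{equation}
\label{dio}
|q\cdot\nabla K(I)|\ge\gamma_0|q|^{-d}\qquad
(I\in{\cal C},\ q\in\Z^d\setminus\{0\}).
\end{equation}
We also require that one of the partial derivatives of $K$ and, if $d\ge2$,
its Hessian determinant vanish nowhere.

We put $\Omega_c=\Phi(\T^d\times Q)$. The \emph{regular part} of the cell is
$\Phi(\T^d\times\cal C)$, which is a union of KAM tori. The \emph{defect} is
the volume of the remainder of $\Omega_c$. We denote by $\nu_c(E)$ the density
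of the image under $K$ of the volume on $\Omega_c$. A set of cells has
\emph{uniform bounds} if the embeddings $\Phi$ and the functions $K$ stay in
$C^\infty$--compact sets, and if the side of $Q$, its distance from
$\partial Q^+$, the constant $\gamma_0$ and the moduli of the non--vanishing
quantities just named are bounded below.

We use the KAM theorem in the following local form.

\begin{cited}[P\"oschel~\cite{Pos}, Lazutkin~\cite{Laz}; cf.\
Ref.~\cite{Pop2}, Corollary 1.2]
\label{KAM}
Let $\Phi_0$ be a symplectic embedding and let $F\circ\Phi_0-K_0(I)$ be flat
on $\T^d\times\{I_0\}$. Assume $\nabla K_0(I_0)\ne0$ and, if $d\ge2$,
$\det\nabla^2K_0(I_0)\ne0$. Let $\Omega(r)$ be the image under $\Phi_0$ of
$\T^d$ times the cube of side $r$ centered at $I_0$. For every small $r$ there
is a $C^\infty$--neighborhood $\cal U$ of $F$ such that every
$\tilde F\in\cal U$ has a cell inside $\Omega(r)$ whose regular part fills
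$\Omega(r)$ up to a volume $O(r^{2d+1})$, with
$\|\Phi-\Phi_0\|_{C^1}\le r$. The cells have uniform bounds on bounded subsets
of $\cal U$. The required smallness of $r$ and $\cal U$ depends only on bounds
for the data.
\end{cited}

To obtain this form for $d\ge2$, one applies the cited theorem to a Taylor
polynomial of $K_0$, with $\gamma_0=r^{d+2}$. The degree and $\cal U$ can be
chosen so that the perturbation is smaller than any given power of $r$. The
resonant zones and the boundary layer have volume $O(\gamma_0r^{d-1})$. For
$d=1$ one uses action--angle variables and ${\cal C}=Q$.

Let $D\subset\R^{2d}$ be an open cube, with its volume normalized to one. Let
$R_D(F)$ be the union of the KAM tori of $F$ contained in $D$, and let
$\nu_D(F)$ be the density of the image under $F$ of the volume on $R_D(F)$.

\begin{lemma}
\label{cover}
Let $F\in C^\infty(\bar D)$ and $\varepsilon>0$. There are a neighborhood
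$\cal U$ of $F$ and finitely many disjoint compact subsets of $D$ such that
every $\tilde F\in\cal U$ has a cell in each of these sets, with total defect
at most $\varepsilon$ and
$\|\sum_c\nu_c-\nu_D(F)\|_{L^1}\le\varepsilon$. The cells have uniform bounds
on bounded subsets of $\cal U$.
\end{lemma}

\begin{proof}
Choose countably many cells of $F$ in $D$ such that the union $R'$ of their
regular parts has maximal volume. Then $R'\subset R_D(F)$, and $R'$ contains
the regular part of any other such cell up to a null set. Let $x\in R_D(F)$
and apply Theorem~\ref{KAM} to the torus through $x$. The ball of radius $r/C$
about $x$ lies in $\Omega(r)$, so $R'$ fills it up to a volume $O(r^{2d+1})$.
Thus $x$ is a density point of $R'$. By Lebesgue's density theorem,
$R_D(F)\setminus R'$ is a null set.

Two KAM tori that meet coincide, since each is the closure of an orbit. After
shrinking the sets $\cal C$, we therefore obtain finitely many cells with
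disjoint regular parts that exhaust $R_D(F)$ up to volume $\varepsilon$. By
Vitali's theorem we cover each $\cal C$, up to an arbitrarily small volume, by
finitely many disjoint cubes centered in $\cal C$. We take them so small that
the corresponding sets $\Omega(r)$ are all disjoint and that
Theorem~\ref{KAM} applies to each with a relative loss of volume at most
$\varepsilon$. Their union $\Omega$ differs from $R_D(F)$ by a volume
$O(\varepsilon)$. Theorem~\ref{KAM} provides the cells for $\tilde F$.

Since $F$ has no critical point in $\Omega$, the images of the volume on
$\Omega$ under $F$ and under $\tilde F$ are close in total variation if
$\cal U$ is small. On the regular parts we have $K=\tilde F\circ\Phi$. This
gives the claim with $O(\varepsilon)$ in place of $\varepsilon$, which
suffices.
\end{proof}

In particular,
\begin{equation}
\label{lsc}
\|(\nu_D(F)-\nu_D(\tilde F))_+\|_{L^1}\le2\varepsilon\qquad(\tilde F\in\cal U).
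\end{equation}
This semicontinuity shows that $F\mapsto\nu_D(F)\in L^1$ is a Borel map. If
$F$ is the Bargmann--Fock field, stationarity and the compactness of each
torus give
\begin{equation}
\label{exh}
\E\,\nu_D(F)\le\nu_\reg,\qquad
\|\E\,\nu_D(F)-\nu_\reg\|_{L^1}\to0\quad\hbox{as }D\uparrow\R^{2d}.
\end{equation}

\begin{lemma}
\label{pos}
We have $\nu_\reg>0$ almost everywhere. If $d=1$, then $\nu_\reg=\gamma$.
\end{lemma}

\begin{proof}
Given $E_0$, let $F_0=E_0-1+\sum_j(|x_j|^2+|x_j|^4)$. Almost every point lies
on a KAM torus of $F_0$. For large $D$, therefore, $\nu_D(F_0)\ge1/C$ on an
interval $J$ about $E_0$. The Cameron--Martin space of the Bargmann--Fock
field contains $e^{-|x|^2}$ times every real polynomial, so the field lies in
any neighborhood of $F_0$ in $C^\infty(\bar D)$ with positive probability. By
Eqs.~(\ref{lsc}) and~(\ref{exh}), the zero set of $\nu_\reg$ in $J$ has
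measure at most $2C\varepsilon$ for every $\varepsilon$.

In the plane, all components of $\{F>0\}$ and $\{F<0\}$ are almost surely
bounded~\cite{Ale,BG}. By Sard's theorem, almost every point then lies on a
closed regular level curve.
\end{proof}

\subsection{Cells for the Ensemble}

We split the interaction as
\begin{equation}
\label{split}
v=\sqrt{1-\sigma^2}\,v'+\sigma g,\qquad\sigma=\hbar^{2/3},
\end{equation}
with independent standard Gaussian vectors $v'$ and $g$. The vector $v'$ is
the auxiliary variable of Theorem~\ref{main}. The cells are constructed from
$v'$, and $g$ is treated as a perturbation. Volumes now refer to $\mu$.

A family of cells for $f_{v'}$ is called \emph{uniform} if each cell lies in a
fixed compact part of a chart in which $|v'|\le C$, if the cells have uniform
bounds in these charts, and if their mutual distances in $M$ are at least
$k^{-1/2}/C$. Each cell then has volume of order $k^{-d}$, and there are
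$O(k^d)$ cells. We put $\nu=\sum_c\nu_c$.

For $\beta=2$ let $M_k=M$. For $\beta=1$ let $M_k$ be the set of points at
distance at least $k^{-1/4}$ from $\{{\rm Im}\,z_1\bar z_0\le0\}$, so that
$M_k$ is far from its mirror image. In both cases $\mu(M_k)\to1/\kappa$ as
$k\to\infty$.

\begin{lemma}
\label{family}
Let $k\to\infty$ and $\varepsilon>0$. For every $v'$ there is a uniform family
of cells in $M_k$, with bounds independent of $v'$ and $m$ and with total
defect at most $\varepsilon$, such that
$\limsup\E\|\kappa\nu-\nu_\reg\|_{L^1}\le\varepsilon$.
\end{lemma}

\begin{proof}
Choose $D$ so that the error in Eq.~(\ref{exh}) is at most $\varepsilon$. By
Lusin's theorem, $\nu_D$ is continuous on a compact set
${\cal K}\subset C^\infty(\bar D)$ that has Bargmann--Fock probability at
least $1-\varepsilon$. Cover $\cal K$ by finitely many neighborhoods
${\cal U}_i$ of points $F_i\in\cal K$ as in Lemma~\ref{cover}. We take them
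with boundaries of probability zero, and so small that $\nu_D$ varies by at
most $\varepsilon$ on ${\cal U}_i\cap\cal K$. We then make them disjoint by
taking differences.

On the scale $k^{-1/2}$ the manifold $M$ is asymptotically flat. Hence $M_k$
can be packed, up to measure $o(1)$, by disjoint images of $D$ under charts.
By Eqs.~(\ref{tail}) and~(\ref{cov}), the field $f_{v'}$ in each of these
charts converges in distribution, in $C^\infty(\bar D)$, to the
Bargmann--Fock field. Two charts whose distance is large compared with
$k^{-1/2}$ give independent limits. By Chebyshev's inequality, the fraction of
charts with $f_{v'}\in{\cal U}_i$ tends in probability to
$\mathbb P(F\in{\cal U}_i)$.

In each such chart we take the cells of Lemma~\ref{cover}, provided that
$|v'|\le C_1$ there. For large $C_1$ the proviso removes an expected fraction
at most $\varepsilon$ of the charts. Thus $\kappa\nu$ is, in the mean, within
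$O(\varepsilon)+o(1)$ of $\sum_i\mathbb P(F\in{\cal U}_i)\nu_D(F_i)$. This sum
is within $O(\varepsilon)$ of $\nu_\reg$.
\end{proof}

The cells, and the objects built from them below, are subject only to Borel
conditions. We choose them measurably.

\section{Quasimodes}
\label{qua}

We now attach approximate eigenvectors to the cells. The construction follows
Refs.~\cite{CdV,Laz,Pop1}. We give it because we need its dependence on $g$.

In a chart, the occupation numbers outside the zeroth state identify the
$m$--Boson space with the subspace $\hat n\le m$ of the space $L^2(\R^d)$ of
$d$ oscillators (the Holstein--Primakoff representation). Here
$\hat n=\sum_ja_j^\dagger a_j$. We write $\Op$ for Weyl quantization with
Planck constant $\hbar$, so that $\sqrt\hbar\,a_j=\Op(x_j)$, and we use the
standard semiclassical calculus~\cite{Zw}. Error terms in symbols are meant
with all derivatives. The next lemma is proved in the Appendix.

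\begin{lemma}
\label{HP}
Let $\chi$ be a fixed smooth cutoff of compact support, supported below $k$ if
$k$ is fixed.

\textup{(a)} We have $H(u)\chi(\hbar\hat n)=\Op(a_u)+O(\hbar^\infty|u|)$,
where $a_u$ is linear in $u$ and $a_u=f_u\,\chi(|x|^2)+O(\hbar|u|)$.

\textup{(b)} If a unit vector $\psi$ is microlocalized in a compact part of
the chart, then $\langle z^{\otimes m}|\psi\rangle=O(\hbar^\infty)$, uniformly
for all $z\in M$ outside the image of a fixed neighborhood of that part.
\end{lemma}

For $\vartheta\in\R^d$ let $e_I$, $I\in\hbar(\Z^d+\vartheta)$, be the
normalized Floquet modes $e^{iI\cdot\theta/\hbar}$ on $\T^d$. Weyl
quantization acts on them by
\begin{equation}
\label{weyl}
\Op(a)e_I=\sum_{q\in\Z^d}\hat a_q(I+\hbar q/2)\,e_{I+\hbar q},
\end{equation}
where the $\hat a_q$ are the Fourier coefficients in $\theta$.

\begin{cited}[Refs.~\cite{CdV,Pop1}; cf.\ Ref.~\cite{HS}, Theorem 2.4]
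\label{FIO}
Let $\Phi:\T^d\times Q^+\to\R^{2d}$ be a symplectic embedding and let
$Q'\subset Q^+$ be compact. There are $\vartheta=\vartheta(\hbar)$ and a
uniformly bounded Fourier integral operator $U$ into $L^2(\R^d)$ with the
following properties, valid up to $O(\hbar^\infty)$ on the span of the $e_I$
with $I\in Q'$. The operator $U$ is isometric and transports microsupports by
$\Phi$. Moreover $\Op(a)U=U\Op(\tilde a)$, where $\tilde a$ is linear in $a$,
is real if $a$ is real, and equals $a\circ\Phi+O(\hbar)$ near
$\T^d\times Q'$. The estimates are uniform for $\Phi$ in compact sets and $a$
in bounded sets.
\end{cited}

The \emph{labels} $a$ of a cell are the points $I_a$ of
$\hbar(\Z^d+\vartheta)$ in $Q$. Their number is $(1+o(1))N\mu(\Omega_c)$. A
label is \emph{good} if ${\rm dist}(I_a,{\cal C})\le\sigma$. Since
$\sigma\gg\hbar$, a family of total defect $\varepsilon$ has at most
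$(\varepsilon+o(1))N$ labels that are not good. We write $\av{f}(I)$ for the
average of $f\circ\Phi(\theta,I)$ over $\theta$, and we put
$\av f_a=\av f(I_a)$ and $K_a=K(I_a)$. Let $\cal G$ be the event that
$|g|\le\log^2m$ in all charts that carry a cell. By Eq.~(\ref{tail}) it fails
with probability $O(\hbar^\infty)$.

\begin{proposition}
\label{qm}
Fix $v'$ and a uniform family. On each cell there is a function
\begin{equation}
\label{lam}
\lambda(I;g)=K(I)+\hbar K_*(I)+\sigma\av{f_g}(I)+\sigma^2Z(I;g).
\end{equation}
Here $K_*$ is independent of $g$ and bounded in $C^\infty$, and $Z$ is a
polynomial in $g$. For $|g|\le\log^2m$, the function $Z$ and its derivatives,
in $I$ and in directions of $g$ of bounded local norm, are $O(\log^Cm)$. Put
$\lambda_a=\lambda(I_a;g)$. On $\cal G$ there are orthonormal vectors
$\psi_a$, one for each label of the family, such that:

\textup{(a)} $\|(H-\lambda_a)\psi_a\|\le N^{-10}$ if $a$ is good.

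\textup{(b)} $\langle\psi_a|H(u)|\psi_a\rangle=\av{f_u}_a+o(1)\|u\|_\op$.

\textup{(c)} $\psi_a$ is microlocalized on the torus
$\Phi(\T^d\times\{I_a\})$.

\noindent
If $\beta=1$, the complex conjugates $\bar\psi_a$ can be added to the
orthonormal system for those cells whose mirror images are separated from the
family.
\end{proposition}

\begin{proof}
Fix a cell. By Lemma~\ref{HP} and Theorem~\ref{FIO}, on modes near $Q$ we have
$H(u)U=U\Op(p_u)+O(\hbar^\infty|u|)$ with a real symbol
$p_u=f_u\circ\Phi+O(\hbar|u|)$. We multiply all symbols by a cutoff in $I$
that equals one near $Q$. Since $\sigma^2\le\hbar$, the symbol of $H$ is
\[
p=K+\rho+\sigma\eta,\qquad
\eta=f_g\circ\Phi+(\hbar/\sigma)\eta'+\hbar\eta''(g).
\]
Here $\rho$ is flat on $\T^d\times\cal C$, the symbol $\eta'$ is bounded and
independent of $g$, and $\eta''(g)=O(|g|)$ is linear in $g$.

We seek $W=\exp(-i\Op(A)/\hbar)$ with $A=\sum_{j=1}^n\sigma^jA_j$. The symbol
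of $\frac i\hbar[\Op(A),\Op(p)]$ is the Poisson bracket plus an expansion in
$\hbar^2$ by bidifferential operators. These operators preserve flatness.
Taylor's formula expands $W^*\Op(p)W$ in iterated commutators. We collect
powers of $\sigma$, treating $\hbar/\sigma$ as a bounded parameter. With
$\omega=\nabla K$, the coefficient of $\sigma^j$ is
\[
\eta_j-\omega\cdot\partial_\theta A_j+\hbox{flat terms},
\]
where $\eta_1=\eta$, and $\eta_j$ is a differential polynomial in
$K,\eta,A_1,\dots,A_{j-1}$. Let $\chi_0$ be smooth and even, equal to zero on
$[-\frac14,\frac14]$ and to one outside $[-\frac12,\frac12]$. We define
\[
A_j=\sum_{q\ne0}\chi_0\Bigl(\frac{|q|^d\,\omega\cdot q}{\gamma_0}\Bigr)
\frac{\hat\eta_{j,q}(I)}{i\,\omega\cdot q}\,e^{iq\cdot\theta}.
\]
Each derivative costs only a power of $|q|$, so the series converges in
$C^\infty$. By Eq.~(\ref{dio}), every non--constant Fourier term of
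$\eta_j-\omega\cdot\partial_\theta A_j$ vanishes near $\cal C$, and the sum of
these terms is flat. With $\lambda=K+\sum_j\sigma^j\hat\eta_{j,0}$ we obtain
\[
W^*\Op(p)W=\Op(\lambda)+\Op(\rho')+O(\sigma^{n+1}\log^Cm),
\]
where $\rho'$ is flat on $\T^d\times\cal C$. All symbols are polynomials in
$g$, with norms bounded by powers of $1+|g|$. This proves Eq.~(\ref{lam}) and
the bounds on $Z$.

Put $\psi_a=UWe_{I_a}$. The flow of $A$ moves points by $O(\sigma\log^Cm)$, so
Egorov's theorem gives~(c). Statement~(b) follows from
$W^*\Op(p_u)W=\Op(p_u)+O(|u|\sigma\log^Cm)$. If $a$ is good, flatness and
Eq.~(\ref{weyl}) give $\Op(\rho')e_{I_a}=O(\hbar^\infty)$. Hence (a) holds for
large $n$.

Vectors of the same cell are orthonormal up to $O(\hbar^\infty)$. For
different cells, and for mirror images, the same follows from
Lemma~\ref{HP}(b) and the identity
$N\int|z^{\otimes m}\rangle\langle z^{\otimes m}|\,d\mu=1$. Multiplication by
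the inverse square root of the Gram matrix makes the system exactly
orthonormal and changes it by $O(\hbar^\infty)$.
\end{proof}

We call the $\lambda_a$ \emph{model levels}. Let $P_a$ project onto $\psi_a$,
together with $\bar\psi_a$ if that vector has been added. Let $P$ be the sum
of the $P_a$ over good labels. Then
\begin{equation}
\label{flat}
H^\flat=\sum_{a\ {\rm good}}\lambda_aP_a+(1-P)H(1-P)\qquad\hbox{obeys}\qquad
\|H-H^\flat\|_\op\le N^{-8}.
\end{equation}
We match the eigenvalues of $H$ and $H^\flat$ in increasing order. The
eigenvalues of $H$ matched with good model levels are called \emph{regular}.
Outside $\cal G$ no level is regular.

\section{The Two--Point Function}
\label{two}

In this Section $v'$ and a uniform family are fixed, and $\E$ refers to $g$.
We show that differences of model levels behave like Gaussian variables down
to the scale of the level spacing. All estimates depend only on the bounds of
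the family.

\subsection{Gaussian Approximation}

For labels $a\ne b$ let $r_{ab}=|I_a-I_b|$ if they lie in the same cell, and
$r_{ab}=1$ otherwise. The linear functional
\[
L_{ab}(u)=\bigl(\av{f_u}_a-\av{f_u}_b\bigr)/r_{ab}
\]
on $\cal V$ has norm at most $C$. By Eq.~(\ref{lam}), on $\cal G$,
\begin{equation}
\label{diff}
\frac{\lambda_a-\lambda_b}{\sigma r_{ab}}
=\frac{K_a-K_b}{\sigma r_{ab}}+L_{ab}(g)+O(\hbar^{1/4}).
\end{equation}
The derivatives of the error term in unit directions of $g$ obey the same
bound.

\begin{lemma}
\label{gauss}
Consider one or two pairs of labels, and assume that the Gram matrix of their
functionals $L_{ab}$ is bounded below. Then the joint distribution of the
left--hand sides of Eq.~(\ref{diff}) is the Gaussian distribution obtained by
omitting the error terms, multiplied by a function that is uniformly $1+o(1)$,
up to an error $O(\hbar^\infty)$ in total variation.
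\end{lemma}

\begin{proof}
Write $g=g^\perp+t$, where $t$ is the projection onto the span of the
functionals. Up to probability $O(\hbar^\infty)$ we have $\|t\|\le\log m$, and
$|g^\perp|\le\log m$ in the relevant charts. Fix such a $g^\perp$. On the ball
$\|t\|\le\log m$, the map from $t$ to the left--hand sides is within
$O(\hbar^{1/4})$, in $C^1$, of an affine map with bounded inverse. It is
therefore injective, and its image contains the affine image of the ball of
half the radius. The change of variables alters the Gaussian density by a
factor $1+O(\hbar^{1/4}\log m)$.
\end{proof}

For the rest of this subsection we assume $\|L_{ab}\|\ge1/C$, and for $d=1$ we
consider only labels in different cells. Then
$N\sigma r_{ab}\ge\hbar^{-1/3}/C$. Let $\gamma_{ab}$ be the value at $K_a-K_b$
of the centered Gaussian density of width $\sigma r_{ab}\|L_{ab}\|$. For
bounded $\varphi\ge0$ of compact support, Lemma~\ref{gauss} gives
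\begin{equation}
\label{pair}
N\,\E\,\varphi\bigl(N(\lambda_a-\lambda_b)\bigr)
=(1+o(1))\,\gamma_{ab}\int\varphi+O(\hbar^\infty).
\end{equation}

We need two facts about sums over labels. First, for each label $a$ and each
cell $c$,
\begin{equation}
\label{row}
\frac1N\sum_{b\in c,\ b\ne a}\frac1{\sigma r_{ab}}
\exp\Bigl(-\frac{(K_a-K_b)^2}{C\sigma^2r_{ab}^2}\Bigr)\le C'k^{-d}.
\end{equation}
Indeed, the labels with $r/2<r_{ab}\le r$ lie on $O((r/\hbar)^{d-1})$ lattice
lines along which $K$ is monotone, with steps at least $\hbar/C$. Along each
line the exponentials sum to $O(1+\sigma r/\hbar)$. Since $N$ is of order
$(k/\hbar)^d$, these labels contribute
$O(k^{-d})(r^{d-1}+r^{d-2}\hbar/\sigma)$. If $a\notin c$ only $r=1$ occurs. If
$a\in c$ we have $d\ge2$, and the sum over dyadic $r\ge\hbar$ is $O(k^{-d})$.

Second, for different cells $c$ and $c'$,
\begin{equation}
\label{riem}
\frac1{N^2}\sum_{a\in c,\ b\in c'}\gamma_{ab}
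=\int\nu_c\nu_{c'}\,dE+o(k^{-2d}).
\end{equation}
The summand varies on the scale $\sigma\gg\hbar$, so the sum may be replaced
by an integral over the two cubes. On each cube we use $K$ as one of the
coordinates. The norm $\|L_{ab}\|$ is a Lipschitz function of $(I_a,I_b)$ that
lies between two positive constants. Hence $\gamma_{ab}$ is an approximate
delta function in $K_a-K_b$, and Eq.~(\ref{riem}) follows. The convergence is
uniform because the cells range over a compact set.

If the two cells do not depend on $m$, Eq.~(\ref{riem}) also holds for the sum
over good labels, with $\nu_c,\nu_{c'}$ replaced by the densities of the
regular parts. To see this, cover a neighborhood of each $\cal C$ by finitely
many cubes whose total volume is close to that of $\cal C$, and bound the
contribution of the superfluous labels by Eq.~(\ref{row}).

\subsection{Consequences for Growing Rank}

Now let $k\to\infty$, and let the cells lie in $M_k$.

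\begin{lemma}
\label{nd}
We have $\|L_{ab}\|\ge1/C$ for all labels $a\ne b$.
\end{lemma}

\begin{proof}
Suppose that $\|L_{ab}\|\to0$ along a sequence. We work in the chart of $a$
and test with Hermitian matrices $u$ that have finitely many fixed non--zero
entries there. For $\beta=1$ we add to $u$ its complex conjugate in the
original basis. The added term contributes $f_u(\bar z)$, which tends to zero
on the cells together with its derivatives.

If the distance of the two cells in units of $k^{-1/2}$ is unbounded, take
$u_{00}=1$ as the only non--zero entry. Then $f_u=(1-|x|^2/k)^k$ is bounded
below on the first cell and tends to zero on the second along a subsequence.
This is a contradiction.

Otherwise, the distributions $f\mapsto(\av f_a-\av f_b)/r_{ab}$ are supported
in a fixed compact set and bounded on $C^1$. A subsequence converges. The
limit is not zero, as one sees by testing with a function that separates the
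two cells or, for a single cell, with a linear function of the actions. But by
Eq.~(\ref{fser}) the limit annihilates $e^{-|x|^2}$ times every polynomial,
which is again a contradiction.
\end{proof}

Let $\pi_c=\sum_{a\in c}\delta_{N(\lambda_a-E)}$ and $\pi=\sum_c\pi_c$. These
measures depend on $E$. For continuous $h\ge0$ of compact support put
$h_T(x)=T^{-1}\int_0^Th(x+t)\,dt$.

\begin{proposition}
\label{var}
Let $\varphi\ge0$ be bounded and of compact support, and let $T\ge1$ be fixed.
Then
\begin{gather}
\label{same}
\frac1N\,\E\sum_c\sum_{a\ne b\in c}\varphi\bigl(N(\lambda_a-\lambda_b)\bigr)
=o(1),\\
\label{thin}
\E\int\sum_c\pi_c(h_T)^2\,dE\le\frac{\|h\|_{L^1}^2}T+o(1),\\
\label{conc}
\E\int\bigl(\pi(h_T)-\|h\|_{L^1}\nu(E)\bigr)^2dE\le\frac{\|h\|_{L^1}^2}T+o(1).
\end{gather}
\end{proposition}

\begin{proof}
For $d\ge2$, the left--hand side of Eq.~(\ref{same}) is $O(k^{-d})$ by
Eqs.~(\ref{pair}) and~(\ref{row}). For $d=1$, two levels of one cell differ on
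$\cal G$ by at least $\hbar/C$, and $N\hbar\to\infty$.

Let $\varphi_T$ be the autocorrelation of $h_T$. It has integral
$\|h\|_{L^1}^2$, and $\varphi_T(0)\le\|h\|_{L^1}^2/T$. We have
\[
\int\pi(h_T)^2dE=\frac1N\sum_{a,b}\varphi_T\bigl(N(\lambda_a-\lambda_b)\bigr),
\]
and likewise for each $\pi_c$. The terms with $a=b$ contribute at most
$\|h\|_{L^1}^2/T$. Together with Eq.~(\ref{same}) this proves
Eq.~(\ref{thin}). Adding Eqs.~(\ref{pair}) and~(\ref{riem}) over the
$O(k^{2d})$ pairs of different cells gives
\[
\E\int\pi(h_T)^2dE\le\|h\|_{L^1}^2\Bigl(\frac1T+\int\nu^2\Bigr)+o(1).
\]

Since $\lambda_a=K_a+o(1)$ on $\cal G$, we also have
$\E\int\pi(h_T)\chi\,dE=\|h\|_{L^1}\int\nu\chi+o(1)$ for every fixed
continuous $\chi(E)$ of compact support. By the preceding $L^2$ bound, this
holds uniformly for $\chi$ in compact subsets of $L^2$. The functions
$k^d\nu_c$ lie in a compact subset of $L^2$. So does $\nu$, which is a bounded
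multiple of a convex combination of them. We may therefore take $\chi=\nu$.
Expanding the square gives Eq.~(\ref{conc}).
\end{proof}

\section{Growing Rank}
\label{gro}

Let $\varepsilon>0$ and take the family of Lemma~\ref{family}. For $\beta=1$
all vectors $\bar\psi_a$ are included, so that $P_a$ has rank $\kappa$. Until
the last step we condition on $v'$.

\subsection{Displacing the Regular Levels}

Let $t=(t_c)$ assign to each cell a number in $[0,T]$, and write $t_a=t_c$ for
$a\in c$. We show that the operator $\sum_at_aP_a$ is close to a $k$--body
interaction. We use the norm $\|A\|_2^2=N^{-1}\operatorname{tr}A^*A$.

\begin{lemma}
\label{shift}
For each $t$ there is $u\in\cal V$, independent of $g$, with $\|u\|_\op\le C$,
such that on $\cal G$
\[
\Bigl\|H(u)-\sum_at_aP_a\Bigr\|_2^2\le\varepsilon^2+o(1),\qquad
\frac1N\sum_a\bigl(\av{f_u}_a-t_a\bigr)^2\le\varepsilon^2+o(1).
\]
The constant $C$ and the errors $o(1)$ depend on $T$ and $\varepsilon$ but not
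on $t$.
\end{lemma}

\begin{proof}
Let $w=t_c$ on $\Omega_c$ and, if $\beta=1$, on its mirror image, and let
$w=0$ elsewhere. Let $S_j$ be the Berezin transform~\cite{Ber}, i.e., the
Markov operator on $L^2(\mu)$ with kernel
$\binom{j+d}d|\langle z|z'\rangle|^{2j}$. The Laplacian on $M$ has eigenvalues
proportional to $s(s+d)$, $s=0,1,\dots$. On the $s$th eigenspace, $S_j$ is
multiplication by
\[
b_j(s)=\prod_{i=1}^s\frac{j-i+1}{j+d+i}.
\]
This is the eigenvector expansion of Ref.~\cite{ABRW} in another form: the
normalized eigenvalues found there for rank $m-k$ are $b_k(s)/b_m(s)$. The
product formula gives
\begin{equation}
\label{bks}
b_k(s)\le b_m(s),\qquad1-b_m(s)\le\frac{s(s+d)}m,\qquad
b_k(s)\le e^{-s(s+d)/(2k+d)} .
\end{equation}
It also shows that $b_k(s)$ is bounded below for $s\le R\sqrt k$, if $R$ is
fixed and $k$ is large.

By the uniform bounds, $w$ is within $\varepsilon/4$ in $L^2$ of a function
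with gradient $O(\sqrt k)$. For some fixed $R$, the part of $w$ with
$s>R\sqrt k$ therefore has norm at most $\varepsilon/2$. It follows that
$\|(1-S_k)^nw\|_{L^2}\le\varepsilon$ for some fixed $n$. We put
\[
w'=\sum_{j<n}(1-S_k)^jw,\qquad
u=\binom{k+d}d\int w'(z)\,|z^{\otimes k}\rangle\langle z^{\otimes k}|\,d\mu .
\]
Then $\|u\|_\op\le\|w'\|_\infty\le2^nT$, and $u$ is real if $\beta=1$. We have
$f_u=S_kw'=w-(1-S_k)^nw$, so that $\|f_u-w\|_{L^2}\le\varepsilon$.

An operator on the $m$--Boson space is determined by its expectation values in
the states $z^{\otimes m}$. Hence
$H(u)=N\int(S_m^{-1}f_u)|z^{\otimes m}\rangle\langle z^{\otimes m}|\,d\mu$.
With $w'_s$ the components of $w'$, Eq.~(\ref{bks}) gives
\[
\|H(u)\|_2^2=\sum_{s\le k}\frac{b_k(s)^2}{b_m(s)}\|w'_s\|_{L^2}^2
=\|f_u\|_{L^2}^2+O(\hbar).
\]
By Proposition~\ref{qm}(b) and the convergence of Riemann sums,
\begin{align*}
\Bigl\|H(u)-\sum_at_aP_a\Bigr\|_2^2
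&=\|f_u\|_{L^2}^2-\frac{2\kappa}N\sum_at_a\av{f_u}_a
+\frac\kappa N\sum_at_a^2+o(1)\\
&=\|f_u-w\|_{L^2}^2+o(1).
\end{align*}
The second bound follows from $\|f_u-w\|_{L^2}\le\varepsilon$ by Jensen's
inequality on each torus.
\end{proof}

\subsection{Poisson Statistics and Independence}

We prove parts~(i) and~(ii) of Theorem~\ref{main}. Since
$\int\xi_E(|\varphi|)\,dE=\|\varphi\|_{L^1}$, it suffices to treat a countable
set of smooth test functions. We shall use that for two lists of levels
$(x_i)$ and $(y_i)$,
\begin{equation}
\label{lip}
\int\Bigl|\sum_i\varphi(N(x_i-E))-\sum_i\varphi(N(y_i-E))\Bigr|\,dE
\le\|\varphi'\|_{L^1}\sum_i|x_i-y_i| .
\end{equation}
Put $h=1-e^{-\kappa\varphi}$ and
\begin{align*}
Y(g)&=\int_Je^{-\xi_E^\rest(\tilde\varphi)}
\Bigl[e^{-\xi_E^\reg(\varphi)}-e^{-\|h\|_{L^1}\nu(E)}\Bigr]dE,\\
Y_t(g)&=\int_Je^{-\xi_E^\rest(\tilde\varphi)}
\Bigl[\prod_ce^{-\kappa\pi_c(\varphi(\cdot+t_c))}
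-e^{-\|h\|_{L^1}\nu(E)}\Bigr]dE .
\end{align*}
Thus $Y_t$ arises from $Y$ by displacing the levels of each cell and leaving
the rest in place. Constants $C_0$ will depend only on $J$, $\varphi$ and
$\tilde\varphi$.

\medskip\noindent\emph{Step 1: Invariance.}
Let $u$ be as in Lemma~\ref{shift}, and put $\tilde g=g+u/(\sigma N)$. Since
$\|u\|=O(k^{d/2})$ and $\sigma N\ge k^d\hbar^{-1/3}/C$, the total variation
distance between the distributions of $g$ and $\tilde g$ tends to zero. Hence
$\E|Y(g)|=\E|Y(\tilde g)|+o(1)$, and we may assume that both vectors lie in
$\cal G$.

Replacing $g$ by $\tilde g$ changes $H$ into $H+H(u)/N$. We compare this
operator with
\[
H^\flat+\frac1N\sum_{a\ {\rm good}}t_aP_a ,
\]
whose spectrum is that of $H^\flat$ with each good $\lambda_a$ replaced by
$\lambda_a+t_a/N$. By Eq.~(\ref{flat}), Lemma~\ref{shift} and the bound on the
number of labels that are not good, the trace norm of the difference is at
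most $\varepsilon+2T\varepsilon+o(1)$. By Lidskii's inequality, the sum of the
distances between the ordered eigenvalues obeys the same bound. Thus
Eq.~(\ref{lip}) applies to the full spectrum.

For the regular levels alone, Eq.~(\ref{lam}) gives
\[
\lambda_a(\tilde g)=\lambda_a(g)+\av{f_u}_a/N+o(1/N).
\]
By Lemma~\ref{shift},
$\sum_a|\lambda_a(\tilde g)-\lambda_a(g)-t_a/N|\le\varepsilon+o(1)$. Thus
Eq.~(\ref{lip}) applies to the regular spectrum as well. Subtracting the two
estimates, we find that $\xi_E^\rest(\tilde\varphi)$ changes by at most
$C_0T\varepsilon+o(1)$ in $L^1(dE)$ when $g$ is replaced by $\tilde g$.
Including the labels that are not good in the $\pi_c$ costs another
$C_0\varepsilon$. We conclude that, uniformly in $t$,
\begin{equation}
\label{inv}
\E|Y|\le\E|Y_t|+C_0T\varepsilon+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: Averaging.}
Let the $t_c$ be independent and uniform on $[0,T]$, and fix $g$. A change of
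one $t_c$ changes $Y_t$ by at most $C_0/N$ times the number of labels in $c$,
which is $O(k^{-d})$. By the Efron--Stein inequality, the variance of $Y_t$
with respect to $t$ is $O(k^{-d})$. It remains to estimate its mean.

The mean of the product in $Y_t$ is $\prod_c(1-p_c)$, where
\[
p_c=\frac1T\int_0^T\Bigl[1-\prod_{a\in c}
\bigl(1-h(N(\lambda_a-E)+t)\bigr)\Bigr]dt .
\]
We have $p_c\le\pi_c(h_T)$. By the Bonferroni inequality, the difference is at
most the $t$--average of the sum over pairs $a\ne b\in c$ of the products of
two factors $h$. So Eq.~(\ref{same}), applied to the autocorrelation of $h$,
gives $\E\int\sum_c(\pi_c(h_T)-p_c)\,dE=o(1)$. Moreover,
\begin{multline*}
\Bigl|\prod_c(1-p_c)-e^{-\|h\|_{L^1}\nu}\Bigr|\\
\le\sum_c\pi_c(h_T)^2+\sum_c\bigl(\pi_c(h_T)-p_c\bigr)
+\bigl|\pi(h_T)-\|h\|_{L^1}\nu\bigr| .
\end{multline*}
We integrate over $J$ and use Eqs.~(\ref{thin}) and~(\ref{conc}). With
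Eq.~(\ref{inv}) this gives
\[
\E|Y|\le C_0(T^{-1/2}+T\varepsilon)+o(1).
\]

\medskip\noindent\emph{Step 3: Removing the cutoff.}
We take $T=\varepsilon^{-2/3}$, average over $v'$, and replace $\nu$ by
$\nu_\reg/\kappa$ using Lemma~\ref{family}. The expected modulus of the
integral in Eq.~(\ref{BRlaw}) is then at most $C_0\varepsilon^{1/3}+o(1)$.
Likewise, $\lambda_a=K_a+o(1)$ shows that the number of regular levels in $J$,
divided by $N$, differs from $\int_J\nu_\reg$ by at most $3\varepsilon+o(1)$
in the mean. Letting $\varepsilon=\varepsilon_m$ tend to zero sufficiently
slowly proves~(i) and~(ii). \qed

\subsection{Eigenvectors and Level Spacings}

We turn to part~(iii). Let $E$ be uniform in a bounded interval, and let
$\pi^\circ$ be the part of $\pi$ that comes from good labels. The pairs
$(\pi^\circ,\xi_E^\rest)$ are tight, because their mean densities are bounded.
By~(ii), in every limit $\pi^\circ$ is a Poisson process conditionally on $E$
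and $\xi_E^\rest$. Such a process has no multiple points and no point in
common with $\xi_E^\rest$. By~(i), the mean of $\pi^\circ([0,1])$ converges to
the mean of its limit, so these variables are uniformly integrable.

It follows that the expected number of good labels whose $\kappa$ levels are
within $N^{-2}$ of any other level is $o(N)$. We transfer their levels to the
rest, which does not affect~(i) or~(ii). For the other good labels,
Eq.~(\ref{flat}) shows that the eigenvectors lie within $O(N^{-6})$ of the
range of $P_a$.

By Proposition~\ref{qm}(c) and Lemma~\ref{HP}(b), the Husimi measure of
$\psi_a$ concentrates on $\Phi(\T^d\times\{I_a\})$. In the chart, this torus
is within $O(\sigma)$ of a KAM torus of $f_{v'}$. On $\cal G$ we have
$f_v-f_{v'}=o(1)$ in $C^\infty$, so by Theorem~\ref{KAM} it is within $o(1)$
of a KAM torus of $f_v$. Since $\psi_a$ is microlocalized in the cube $D$, it
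lies up to $O(\hbar^\infty)$ in the subspace $\hat n\le C/\hbar$, with $C$
depending on $\varepsilon$. If $\varepsilon_m$ decreases slowly enough, these
estimates persist and $C\le L_m$. This completes the proof of
Theorem~\ref{main}. \qed

\begin{proof}[Proof of Corollary~\ref{spac}]
By~(ii) with $\tilde\varphi=0$, the set of $E\in J$ for which $[E,E+s/N]$
contains no regular level has measure tending to
$\int_Je^{-s\nu_\reg/\kappa}dE$. Up to $O(1/N)$ this measure equals
$\sum(\Delta-s/N)_+$, where $\Delta$ runs over the lengths of the intervals
into which the regular levels divide $J$. The sum is convex in $s$, so its
derivative converges too:
\[
\frac1N\#\{\Delta>s/N\}\longrightarrow
\int_J\frac{\nu_\reg}\kappa\,e^{-s\nu_\reg/\kappa}dE .
\]
Subtract this from~(i). The spacing that follows a regular level is at most
the distance to the next regular level, and the first claim follows.

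For $l=2$ we have $\nu_\reg=\gamma$, so only $o(N)$ levels are not regular.
Dividing the energy axis into short intervals, we find that the fraction of
unfolded spacings larger than $s$ tends to $\kappa^{-1}e^{-s/\kappa}$ for
every $s>0$.
\end{proof}

\section{Fixed Rank}
\label{fix}

We keep the splitting~(\ref{split}). Now $f_{v'}$ and its cells do not depend
on $m$, and $v\to v'$ as $m\to\infty$.

\subsection{Picket Fences}

Let $l=2$. We identify $M$ with the unit sphere in $\R^3$, with coordinates
$y=(y_1,y_2,y_3)$. The functions $f_u$ with Hermitian $u$ are the real
polynomials of degree at most $k$. Real matrices $u$ give the polynomials that
are even in $y_2$. Let $dt$ be the time along the Hamiltonian flow. The
independence of the shifts rests on the following fact.

\begin{lemma}
\label{abel}
For almost every $(v,E)$ the following holds. If $q_1,\dots,q_p$ are integers
and $\sum_jq_j\oint_{\Lambda_j}f\,dt=0$ for all polynomials $f$ of degree at
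most $k$, then all $q_j$ vanish. If $k=2$, then $p\le2$, and the curves have
equal periods.
\end{lemma}

\begin{proof}
Let $X\subset\C P^3$ be the complex curve defined by $\sum y_i^2=1$ and
$f_v=E$. For both values of $\beta$ the polynomials $f_v-E$ span a linear
system without base points on the quadric. By Bertini's theorem, for almost
every $(v,E)$ the curve $X$ is smooth and meets the plane at infinity
transversally. It is connected, and its real points are the curves
$\Lambda_j$. Up to a constant, $dt$ is the Poincar\'e residue form of this
complete intersection. By adjunction, the forms $f\,dt$ with $\deg f\le k-2$
are all the holomorphic differentials on $X$. Those with $\deg f\le k-1$ are
all the differentials with at most simple poles at infinity. Here $f$ may have
complex coefficients.

The cycle $\Gamma=\sum q_j\Lambda_j$ annihilates the holomorphic
differentials and is therefore homologous to zero. Hence there is a locally
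constant integer function $\iota$ on $X\setminus\bigcup\Lambda_j$ that jumps
by $q_j$ across $\Lambda_j$. The residue theorem gives
\[
0=\oint_\Gamma f\,dt=2\pi i\sum_{P\ {\rm at\ infinity}}\iota(P)
\operatorname{Res}_P(f\,dt).
\]
The residues can be prescribed arbitrarily, subject to having sum zero. So
$\iota$ takes the same value at all points at infinity. Every component of
$X\setminus\bigcup\Lambda_j$ contains such a point. Otherwise the harmonic
functions ${\rm Im}\,y_i$, which vanish on its boundary, would vanish on the
component, and the $y_i$ would be constant there. Thus $\iota$ is constant,
and $q=0$.

For $k=2$ the curve has genus one, so $p\le2$ by Harnack's inequality. The
form $dt$ is holomorphic and has a non--zero integral over each $\Lambda_j$.
Disjoint simple closed curves on a torus that are not homologous to zero are
homologous up to sign. Hence the periods agree.
\end{proof}

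\begin{proof}[Proof of Theorem~\ref{fence}]
Fix $v'$. Choose finitely many disjoint compact intervals of regular values of
$f_{v'}$, whose preimage has measure at least $1-\varepsilon$ and which leave
out a part of the range of $f_{v'}$ of length at most $\varepsilon$. The
preimage is a disjoint union of annuli. Each annulus omits a point of the
sphere and hence lies in a chart. With action--angle variables it is a cell
with ${\cal C}=Q$ and $K'>0$. For $\beta=1$, of two annuli that are mirror
images we keep one and use the vectors $\bar\psi_a$ for the other. All labels
are good. By Eq.~(\ref{flat}), the model levels account for all but
$(\varepsilon+o(1))N$ eigenvalues. Since $E$ has a density, the other
eigenvalues enter a bounded window of $\xi_E$ with a probability that vanishes
with $\varepsilon$.

Fix $E$ in the interior of one of the intervals. For the $j$th cell let
$I_j(g)$ solve $\lambda(I;g)=E$. By Eq.~(\ref{lam}) and $\sigma^2\ll\hbar$,
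\[
\frac{I_j(g)}\hbar=\frac{I_j(0)}\hbar
-\frac\sigma{2\pi\hbar}\oint_{\Lambda_j}f_g\,dt+o(1)\qquad\hbox{on }\cal G .
\]
Here we used that $\av{f_g}/K'=(2\pi)^{-1}\oint f_g\,dt$. Moreover
$N\hbar\,\partial_I\lambda\to1/\nu_j(E)$. Up to $o(1)$, the cell therefore
contributes the points $(n+\zeta_j)/\nu_j(E)$, $n\in\Z$, with
$\zeta_j=\vartheta_j-I_j(g)/\hbar$ modulo one.

Let $q$ be a non--zero integer vector indexed by the cells at energy $E$. By
Lemma~\ref{abel}, the Gaussian variable $\sum q_j\oint_{\Lambda_j}f_g\,dt$ has
positive variance. For $\beta=1$ we apply the lemma to the sum of $q$ and its
mirror image, whose integrals vanish on polynomials odd in $y_2$ by symmetry.
Since $\sigma/\hbar\to\infty$, we get $\E\,e^{2\pi iq\cdot\zeta}\to0$. Thus
the shifts become independent and uniform. Letting $\varepsilon\to0$ and using
$v\to v'$ proves the convergence. The statement for $k=2$ is contained in
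Lemma~\ref{abel}.
\end{proof}

\subsection{Absence of Level Repulsion}

\begin{proof}[Proof of Theorem~\ref{norep}]
In the chart with $R=1$ we use the standard action--angle variables, with
$I_j=|x_j|^2$. Since $k\ge2$, every polynomial of degree at most two in $I$ is
of the form $f_u$ with a real diagonal $u$. Let $v^0$ correspond to
$f^0=\sum_j(I_j-k/l)^2$. Choose $E_0>0$ with
$q_1<\mu(f^0\le E_0)<q_2$. The level set $f^0=E_0$ contains two different
interior points $I_0$ and $I_0'$ of the simplex of actions.

We apply Theorem~\ref{KAM} at both points, with a small $r$. For $v'$ near
$v^0$ we obtain two disjoint cells $c$ and $c'$. On each set $\Omega(r)$ the
energy density of $f^0$ is at least $r^{d-1}/C$ on an interval of length $r/C$
about $E_0$, and only a volume $O(r^{2d+1})$ is lost. If $v'$ is close enough
to $v^0$, the energy densities of the two regular parts therefore have a
product with positive integral. The eigenvalue distribution of $H$ tends to
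the distribution of $f_{v'}$ (the Weyl law). Hence the levels of the two cells
have indices between $q_1N$ and $q_2N$.

Let $a\in c$ and $b\ne b'\in c'$. We test $L_{ab}$ and $L_{bb'}$ with the
polynomials $|I-I_0'|^2$ and $I\cdot(I_b-I_{b'})/r_{bb'}$. The embeddings are
within $r$ of the standard one in $C^1$. So the first polynomial gives the
values $|I_0-I_0'|^2+O(r)$ and $O(r)$, and the second gives $O(1)$ and
$1+O(r)$. For small $r$ the Gram matrix of $L_{ab}$ and $L_{bb'}$ is thus
bounded below, and Lemma~\ref{gauss} applies.

Fix $v'$. For good $a\in c$ let $X_a$ be the number of good $b\in c'$ with
$s/3\le N(\lambda_b-\lambda_a)\le2s/3$. Eq.~(\ref{pair}) and the version of
Eq.~(\ref{riem}) for good labels give
\[
\frac1N\sum_a\E X_a\longrightarrow c_1s,\qquad c_1>0 .
\]
For $d\ge2$, Lemma~\ref{gauss} bounds the probability that both $b$ and $b'$
are counted by $C(s/N)^2$ times the product of the summands of
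Eq.~(\ref{row}) for $(a,b)$ and for $(b,b')$, up to $O(\hbar^\infty)$. Summing
over $b'$ and then over $b$ gives $\E X_a(X_a-1)\le Cs^2+o(1)$. For $d=1$ and
small $s$ we have $X_a\le1$ on $\cal G$, because the levels of $c'$ are at
least $\hbar/C$ apart. In both cases
\[
\liminf\frac1N\sum_a\mathbb P(X_a\ge1)\ge c_1s-Cs^2
\]
for small $s$. By Eq.~(\ref{flat}), on $\cal G$ each $a$ with $X_a\ge1$ yields
a different index $i$ with $N(E_{i+1}-E_i)\le s$.

The count in the theorem increases with $s$. Conditionally on $v'$, its lower
limit is therefore at least $c_2(v')s$ for all $s\le1$, with $c_2(v')>0$. The
admissible $v'$ form a set of positive probability, and Fatou's lemma
completes the proof.
\end{proof}

\section{Conclusions}
\label{con}

For every fixed $l$, Wigner--Dyson statistics fails in the dense limit of the
Bosonic embedded ensembles, both for fixed $k\ge2$ and for $k\to\infty$ with
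$k\le m^{1-\varepsilon}$. This confirms the conclusion that Ref.~\cite{ABRW}
drew from the loop expansion, and shows that it does not depend on the
integrability of the case $l=2$. For $l=2$ the local statistics are now known
in both regimes. They are given by superposed picket fences at fixed rank and
by a Poisson process at growing rank, with doublets due to time reversal in
the orthogonal case. For $l\ge3$ and growing rank, the Poisson process
survives as an independent component of a typical individual spectrum, with
the density~(\ref{nureg}) and with localized eigenvectors.

Several questions remain open. For $l\ge3$ we do not determine the statistics
of the rest, and we do not prove that $\nu_\reg<\gamma$. Theorem~\ref{norep}
concerns the ensemble average, and its proof uses only nearly integrable
members of the ensemble. We have no useful lower bounds on its constant $c_0$
or on $\nu_\reg$, and both may decrease rapidly with $l$. Our theorems are
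therefore compatible with the Wigner--Dyson behavior seen at small $m$ in
Refs.~\cite{Man,Pat}. Finally, the ranks $k=m^{1-o(1)}$ are not covered,
because there our quasimodes are no longer accurate on the scale of the level
spacing. At fixed $l$, the passage to exact Wigner--Dyson statistics can occur
only in that range.

\section*{Appendix: Proof of Lemma~\ref{HP}}

Put $\hat x_j=\sqrt\hbar\,a_j$. The operator ${\cal B}_\alpha$ removes
$\alpha$ Bosons from the states $1,\dots,d$ and $k-|\alpha|$ Bosons from the
zeroth state. Suppose that $n$ Bosons remain outside the zeroth state. Then
the second operation contributes the square root of
$\binom{m-n-|\alpha|}{k-|\alpha|}$. Hence
\begin{equation}
\label{HPf}
H(u)=\sum_{\alpha,\alpha'}\frac{u_{\alpha\alpha'}}{\sqrt{\alpha!\,\alpha'!}}\,
(\hat x^\dagger)^\alpha\,(G_{|\alpha|}G_{|\alpha'|})(\hbar\hat n)\,
\hat x^{\alpha'},
\end{equation}
where
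\[
G_j(\hbar n)^2=\hbar^{-j}\binom{m-n-j}{k-j}\binom mk^{-1}
=\frac{(k)_j}{k^j}\,\frac{m^j}{(m)_j}
\prod_{i=j}^{k-1}\Bigl(1-\frac{\hbar n}{k(1-i/m)}\Bigr).
\]
For fixed $k$ the sum in Eq.~(\ref{HPf}) is finite, and
$G_j=G_j^0+O(\hbar)$ on compact sets below $k$. Part~(a) then follows from
Eq.~(\ref{fser}) and the functional calculus for the harmonic oscillator.

Let $k\to\infty$. On bounded complex sets we have $|G_j^0|\le C$ and
$G_j=G_j^0\exp O(\hbar(1+j))$. On the range of $\chi(\hbar\hat n)$, the
operator product in a term of Eq.~(\ref{HPf}) therefore has norm at most
\[
C^{1+|\alpha|+|\alpha'|}(1+\hbar|\alpha|)^{|\alpha|/2}.
\]
Since $\alpha!\ge(|\alpha|/ed)^{|\alpha|}$, the terms with
$|\alpha|+|\alpha'|>\hbar^{-1/2}$ sum to $O(\hbar^\infty|u|)$.

In the other terms $\hbar\hat n$ changes by at most $\sqrt\hbar$. We may
therefore attach a fixed larger cutoff in $\hbar\hat n$ to every factor. A
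product of $j$ operators with symbols in a fixed bounded set has a symbol
whose seminorms are $O(C^j)$. This follows from Beals' theorem~\cite{Zw} and
the Leibniz rule for commutators. Replacing the operator product by the
product of symbols, one factor at a time, gives an error $O(\hbar C^j)$.
Together with the bounds on $G_j$, this shows that each operator product,
multiplied by $\chi(\hbar\hat n)$, has the symbol
\[
\bar x^\alpha x^{\alpha'}(G^0_{|\alpha|}G^0_{|\alpha'|}\chi)(|x|^2)
+O\bigl(\hbar\,C^{|\alpha|+|\alpha'|}\bigr).
\]
The weights $(\alpha!\,\alpha'!)^{-1/2}$ make the errors summable. Comparison
with Eq.~(\ref{fser}) proves~(a).

For~(b) we use the rotated single--particle basis. The state $z^{\otimes m}$
is annihilated by $z_0b_j-z_jb_0$, where $b_0,\dots,b_d$ are the Boson
annihilation operators. In the oscillator representation this reads
\[
\bigl(z_0\hat x_j-z_j\sqrt{k-\hbar\hat n}\,\bigr)z^{\otimes m}=0,\qquad
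j=1,\dots,d .
\]
We divide by $(|z_0|^2+k\sum_{j\ge1}|z_j|^2)^{1/2}$. The resulting symbols are
bounded with all derivatives on compact parts of the chart, uniformly in $z$
and $k$. They vanish simultaneously at $x$ only if $z=z(x)$ in $M$. They are
jointly bounded away from zero on the given compact part if $z$ lies outside
the image of a fixed neighborhood of it. By microlocal ellipticity, the unit
vector $z^{\otimes m}$ is $O(\hbar^\infty)$ microlocally near that part, and
(b) follows. \qed

\end{document}
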